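# The Price of Depth in GCN-based Recommender Systems: Sharp Worst-Case Generalization Rates for Bounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bound of Deng, Lian, Wu and Chen for recommenders built on graph convolution networks (GCNs) grows exponentially with the depth $L$. We determine the worst-case cost of depth in their setting of fixed features, shared $d\times d$ weights and a Lipschitz loss bounded by $B$. With effective sample size $n$, the inductive and transductive gaps are $O(Bd\sqrt{\log(e+K)/n})$, where $K$ is an explicit sensitivity that is at most exponential in $L$. For ReLU and LeakyReLU with the final-layer readout, no interaction term and layer gain at least one, we prove a lower bound that matches in all parameters once $K$ exceeds a fixed polynomial in $dL$. We then prove a dichotomy. Every non-linear Lipschitz activation has worst-case rate $\min\{1,d\sqrt{L/n}\}$, for suitable constant bounds on the weights and hidden coordinates, large $d$, and $L\gtrsim\log d$. The same holds for a linear activation with the interaction term. Fully linear propagation with a monotone loss has gap $O(B\sqrt{(d^2+d\log L)/n})$, whatever the graph and the norms. In the inductive setting, the lower bounds also apply to the excess risk of every learning algorithm.

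## 1 Introduction

Graph convolution is a standard tool in collaborative filtering. Models such as NGCF [2] and LightGCN [3] propagate features along the user–item graph and score a pair by an inner product. Each additional layer reaches more distant nodes, and one would like to know how much data it costs.

Deng et al. [1, Proposition 1] gave a guarantee for a general model of this kind. For $m$ training examples, its leading term has order
$$C_\ell R^2C^{2L}\,d\sqrt{\frac{L\log(2C)+\log(md)}{m}},\tag{1}$$
where fixed norm constants inside the logarithm are suppressed. Here $C\ge1$ bounds the gain of one layer, $R$ bounds the features, and $C_\ell$ is the Lipschitz constant of the loss. They used this bound to assess graph normalization and non-linear activations. An upper bound alone, however, cannot show that a design choice has a statistical cost. We therefore look for bounds that are attained.

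Our contributions are as follows.

- **A sharp rate.** Under the assumptions of [1], we remove the factors $C^{2L}$ and $\log m$ from (1) (Proposition 1), by adapting the method of Long and Sedghi [4]. We prove that the resulting rate is optimal simultaneously in width, depth, norms, loss constants and sample sizes (Proposition 3). This lower bound concerns (Leaky)ReLU with the final-layer readout, no interaction term, $C\ge1$, and sensitivity at least polynomial in $dL$.
- **A dichotomy over activations.** Fully linear propagation with a monotone loss has effective dimension $O(d^2+d\log L)$, without any norm assumption (Proposition 2). Any Lipschitz non-linearity, or the interaction term alone, raises the worst case to order $d^2L$. This holds with suitable constant norm bounds, for large $d$ and $L\gtrsim\log d$ (Proposition 4).
- **Layer-specific weights.** In the same regime, for (Leaky)ReLU with the final-layer readout, untying the layers changes the sharp rate from $d\sqrt{L/n}$ to $dL/\sqrt n$ (Proposition 5).

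## 2 Preliminaries

### 2.1 Problem Setup

An example $(z,z',y)$ consists of two user–item pairs and a label $y\in\{\pm1\}$. A score function $f$ incurs the loss $\ell(y\,g_f(z,z'))$, where $g_f(z,z')=f(z)-f(z')$. When the pairs share a user, we write them as a triple $(u,i,i')$. The average training loss is $\hat{\mathcal L}(f)$.

In **inductive learning**, the $m$ training examples are i.i.d., $\mathcal L(f)$ is the expected loss, and $n=m$. In **transductive learning**, a fixed list $S$ of $m+m'$ examples is split uniformly at random into $m$ training and $m'$ test examples. Then $\mathcal L(f)$ is the average test loss and $n=\min\{m,m'\}$. In both cases,
$$\operatorname{gap}(\mathcal F)=\sup_{f\in\mathcal F}|\mathcal L(f)-\hat{\mathcal L}(f)|.$$

### 2.2 GCN-based Recommendation Model

The bipartite graph, its filter $\tilde A=(\tilde a_{vw})$ and the features $x_v\in\mathbb R^d$ are fixed before sampling. The usual filters are the adjacency matrix $A$ and its random-walk and symmetric normalizations. Put $\gamma=\|\tilde A\|_\infty$. Starting from $h_v^0=x_v$, the model computes
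$$h_v^{l}=\phi\Big(W_1h_v^{l-1}+\sum_w\tilde a_{vw}\big(W_1h_w^{l-1}+W_2(h_v^{l-1}\odot h_w^{l-1})\big)\Big),\qquad l\in[L].\tag{2}$$
We call the part containing $W_2$ the *interaction term*. As in the proofs of [1], the weights are shared across layers, except in Proposition 5.

The score is $f(u,i)=e_u^\top e_i$. The *readout* $e_v$ is the final state $h_v^L$, the average of $h_v^0,\dots,h_v^L$, or their concatenation. The bound (1) was derived for the final-layer readout.

**Assumptions.** These follow [1].

1. $\|x_v\|_2\le R$ for every node $v$.
2. $\phi$ acts coordinatewise, is $C_\phi$-Lipschitz, and satisfies $\phi(0)=0$.
3. $\ell:\mathbb R\to[-B,B]$ is $C_\ell$-Lipschitz.
4. $\|W_1\|_2\le B_1$, $\|W_2\|_2\le B_2$, and $\|h_v^l\|_\infty\le b$ for all $v$ and $0\le l\le L$.

The class $\mathcal F$ consists of the score functions of all weights satisfying Assumption 4. If $B_2=0$, we allow $b=\infty$ and read $bB_2$ as zero. The layer gain in (1) is $C=C_\phi[(1+\gamma)B_1+\gamma bB_2]$.

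## 3 Generalization Analysis

### 3.1 Upper Bounds

Let $P=(|\tilde a_{vw}|)$, and define
$$G=C_\phi\big[B_1(I+P)+bB_2(P+\operatorname{diag}(P\mathbf 1))\big],\qquad \Gamma=\max_{0\le l\le L}\|G^l\|_\infty,\qquad K=\frac{C_\ell L^2R^2\Gamma^2}{B}.$$
We call $K$ the *sensitivity*. Since $\|G\|_\infty\le2C$, we have $\Gamma\le\max\{1,2C\}^L$. Write $\ell\circ\mathcal F$ for the loss class. Throughout, $c$ denotes a positive absolute constant whose value may change.

**Lemma 1 (Covering the loss class).** *Under the assumptions, for each readout and every $\eta>0$,*
$$\mathcal N(\ell\circ\mathcal F,\eta,\|\cdot\|_\infty)\le(1+8BK/\eta)^{2d^2}.$$

**Lemma 2.** *Let $|\ell|\le B$, $p\ge1$ and $a\ge e$. Suppose that $\mathcal N(\ell\circ\mathcal F,\eta,L_2(\rho))\le(aB/\eta)^p$ for every finitely supported probability measure $\rho$ and all $0<\eta\le B$. Then, in either setting, with probability at least $1-\delta$,*
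$$\operatorname{gap}(\mathcal F)\le cB\sqrt{\frac{p\log a+\log(2/\delta)}{n}}.$$

Taking $p=2d^2$ and $a=e+8K$ gives the following bound.

**Proposition 1 (Generalization bound).** *Under the assumptions, for each readout and in either setting, with probability at least $1-\delta$,*
$$\operatorname{gap}(\mathcal F)\le cB\sqrt{\frac{d^2\log(e+K)+\log(2/\delta)}{n}}.$$

For fixed norm and loss constants, this is $O(d\sqrt{L/n})$. Linear propagation admits a much smaller bound.

**Proposition 2 (Linear propagation).** *Let $\phi$ be linear and $W_2=0$, and let $\ell$ be monotone with $|\ell|\le B$. The graph, filter, features and $W_1$ are unrestricted. Put $p_L=d^2$ for the final-layer readout, and $p_L=d^2+d\log L$ for the other two. In either setting, with probability at least $1-\delta$,*
$$\operatorname{gap}(\mathcal F)\le cB\sqrt{\frac{p_L+\log(2/\delta)}{n}}.$$

### 3.2 Lower Bounds

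We say that $\mathcal F$ *shatters* triples $z_1,\dots,z_N$ *with margin* $\mu$ if, for every $\sigma\in\{\pm1\}^N$, some $f\in\mathcal F$ satisfies $\sigma_kg_f(z_k)\ge\mu$ for all $k$. Our lower bounds use the ramp loss $\ell(t)=-B\operatorname{clip}(C_\ell t/B)$, where $\operatorname{clip}$ projects onto $[-1,1]$. It is monotone and satisfies Assumption 3.

**Lemma 3.** *Suppose that $\mathcal F$ shatters $N\ge1$ triples with margin $B/C_\ell$. For the ramp loss and all sample sizes, the following hold.*

*(i) For some distribution in the inductive setting, and for some list $S$ in the transductive setting,*
$$\mathbb E\sup_{f\in\mathcal F}\big(\mathcal L(f)-\hat{\mathcal L}(f)\big)\ge\tfrac B2\min\{1,\sqrt{N/n}\}.$$

*(ii) For every inductive learning algorithm, whose output $\hat f$ need not lie in $\mathcal F$, there is a distribution with*
$$\mathbb E\mathcal L(\hat f)-\inf_{f\in\mathcal F}\mathcal L(f)\ge\tfrac B6\min\{1,\sqrt{N/m}\}.$$

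**Proposition 3 (Sharpness in all parameters).** *Let $\phi(t)=\max\{t,\alpha t\}$ with $0\le\alpha<1$. Take $B_2=0$, $b=\infty$, the final-layer readout, $d\ge5$ and $L\ge2$. Fix $C\ge1$ and $R,B,C_\ell>0$ such that*
$$K=\frac{C_\ell L^2R^2C^{2L}}{B}\ge\frac{(3dL)^8}{(1-\alpha)^2}.$$
*Let $D$ be even with $6\le D\le K^{1/14}$, and choose either $\tilde A=A/D$ or $\tilde A=A$. There is a $D$-regular bipartite graph, with features of norm at most $R$, on which the class with $B_1=C/(1+\gamma)$ shatters at least*
$$c\,d^2\min\{\log K,\ L\log D\}$$
*triples with margin $B/C_\ell$.*

On these graphs both normalizations equal $A/D$, and $\Gamma=C^L$, so $K$ is exactly the sensitivity in Proposition 1. An admissible $D$ exists because $30^8>6^{14}$, and the largest one satisfies $\log D\ge(\log K)/28$. Thus, throughout this range, the worst-case expected gap is
$$\Theta\Big(B\min\Big\{1,\ d\sqrt{\frac{\log K}{n}}\Big\}\Big),$$
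with absolute implied constants. By Lemma 3(ii) and empirical risk minimization, this is also the worst-case minimax excess risk in the inductive setting.

Proposition 3 uses graphs and hidden states that may be exponentially large in $L$. The next result uses a graph with $O(dL)$ nodes and bounded hidden coordinates, and it covers every activation.

**Proposition 4 (Every non-linearity pays for depth).** *Let $\phi\not\equiv0$ satisfy Assumption 2, and fix any of the three readouts.*

*(a) There is a constant $\kappa=\kappa(\phi)$ with the following property. Let $d\ge\kappa$, $L\ge\kappa\log d$, $B_1=b=\kappa$ and $R=\kappa\sqrt d$. Set $B_2=0$ if $\phi$ is non-linear, and $B_2=\kappa$ if $\phi$ is linear. On a perfect matching with $\tilde A=A$ and suitable features, $\mathcal F$ shatters at least $d^2L/\kappa$ triples with margin $1/\kappa$.*

*(b) Let $\phi$ be linear, $B_2=0$, $b=\infty$ and $d\ge2$. For a suitable graph, features and $B_1$, the class shatters at least $c\,p_L$ triples with margin $1/2$.*

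In part (a), take $B=1$ and $C_\ell=\kappa$. Every filter with $\gamma\le1$ then has $\log(e+K)=O_\phi(L)$. The worst-case expected gap over these filters is therefore $\Theta_\phi(\min\{1,d\sqrt{L/n}\})$. Part (b) shows that Proposition 2 is the best possible norm-free bound.

**Proposition 5 (Layer-specific weights).** *Suppose that each layer has its own weights, subject to Assumption 4. Then Proposition 1 holds with $Ld^2$ in place of $d^2$. For $\phi(t)=\max\{t,\alpha t\}$ with $0\le\alpha<1$ and the final-layer readout, Proposition 4(a) holds with $d^2L^2/\kappa$ in place of $d^2L/\kappa$.*

### 3.3 Discussion

**The effect of normalization.** Take (Leaky)ReLU, the final-layer readout, $B_2=0$ and $B_1=R=B=C_\ell=1$. Let $d\ge5$, let $D\ge6$ be even, and let $L$ exceed a large multiple of $\log d$, depending on $\alpha$. For large $n$, Propositions 1 and 3 give the worst-case rate $d\sqrt{L\log D/n}$ on unnormalized $D$-regular graphs. On normalized regular graphs the worst-case rate is $d\sqrt{L/n}$. So normalization provably helps, by a factor $\sqrt{\log D}$. The ratio of the corresponding bounds (1) is exponential in $L$.

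For symmetric normalization on an irregular graph, the vector of square roots of the degrees is an eigenvector of $I+\tilde A$ with eigenvalue 2. If $B_2=0$, this gives $\Gamma\le\max\{1,2C_\phi B_1\}^L\sqrt{D_{\max}/D_{\min}}$. Degree imbalance then adds at most $\log(D_{\max}/D_{\min})$ to $\log K$, at every depth.

**The effect of the activation.** The constant $C_\phi$ enters only through a logarithm. Linearity is what changes the order in $L$. By Proposition 4(a), removing the activation does not reduce this order if the interaction term remains.

**Unbounded losses.** Subtracting $\ell(0)$ and truncating outside the range of the margins lets us take $B=2C_\ell\sup|f|$. For the final-layer readout, $\sup|f|\le\min\{db^2,R^2C^{2L}\}$. Hence, for fixed $b$, Proposition 1 also gives $\sqrt L$ growth for the BPR loss.

**The transductive sample size.** The leading transductive term in [1] is stated with $(m+m')^{-1/2}$. This agrees with $n^{-1/2}$ for balanced splits, but cannot hold for all splits. As $m'\to\infty$, that bound tends to $O(B/\sqrt m)$ at fixed confidence, whereas Lemma 3 gives an expected gap of at least $B/2$ whenever $N\ge m$.

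## 4 Related Work

**Generalization of graph networks.** The Rademacher and PAC-Bayes bounds in [5, 6, 7], and the recent Fourier-domain bounds in [8], contain products of layer gains. Ju et al. [7] also give a lower bound that scales with a power of the diffusion norm. Our question differs in that the range of the loss stays fixed as depth grows.

**Parameter counting.** Long and Sedghi [4] showed that a bounded loss moves the product of layer gains inside a logarithm. Given Lemma 1, the inductive half of Proposition 1 is an instance of their argument. Lemma 1 itself refines the perturbation calculation of [1]. Entropy bounds linear in the number of iterations are also known for looped models [9]. Our main additions are the matching lower bounds and Proposition 2.

**Capacity of recurrent and deep networks.** Storing many labels in one real weight is the bit-extraction method; see [10], and [11] for looped ReLU networks. The work closest to Proposition 4(a) is that of Koiran and Sontag [12]. They obtain VC lower bounds of order (number of weights) × (input length) for recurrent networks with polynomial or sigmoidal activations, and we borrow their idea of decoding by a chaotic map. A VC bound controls neither norms nor margins, so it does not give a lower bound under the assumptions of [1]. We keep the spectral norms, hidden coordinates and margin constant, for every Lipschitz non-linearity. Proposition 5 is likewise a norm-constrained counterpart of the lower bound in [10].

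Logarithmic dependence on length for linear recurrences goes back to Dasgupta and Sontag [13]. A total-degree count would give $d^2\log L$ in our model. Proposition 2 shows that only the $d$ eigenvalues pay the factor $\log L$.

## 5 Conclusion

For bounded losses and shared weights, in the regimes above, the worst-case sample size of a non-linear GCN recommender grows linearly with depth. For fully linear propagation it grows at most logarithmically. Our lower bounds use constructed graphs and exact real weights, and do not predict the gap on a particular dataset. We have not determined the sharp rate when $K$ is below the threshold of Proposition 3, nor the sharp dependence on $bB_2$.

## Notations

We write $[k]=\{1,\dots,k\}$. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. The all-ones vector is $\mathbf 1$, and $\mathbf 1_p$ is the basis vector of coordinate $p$. Given an integer $J\ge1$, we enumerate $\{\pm1\}^J$ as $s(1),\dots,s(2^J)$ and write $s_t(a)$ for entry $t$ of $s(a)$.

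## A Proof of Lemma 1

We track states and perturbations node by node, and then cover the weights. For two admissible weight pairs, let
$$\epsilon=\max\{\|W_1-W_1'\|_2/B_1,\ \|W_2-W_2'\|_2/B_2\},$$
omitting a term whose denominator is zero. Put $r_v^l=\|h_v^l\|_2$ and $\Delta_v^l=\|h_v^l-h_v'^{\,l}\|_2$. Vector inequalities are entrywise.

**Step 1: Size of the states.** Use $\phi(0)=0$ and $\|h_v\odot h_w\|_2\le b\|h_w\|_2$ in (2). This gives $r^l\le Gr^{l-1}$, and hence $r^l\le RG^l\mathbf 1$.

**Step 2: Change of the states.** We have
$$\|h_v\odot h_w-h_v'\odot h_w'\|_2\le b\|h_v-h_v'\|_2+b\|h_w-h_w'\|_2.$$
Changing first the weights and then the states in (2) yields $\Delta^l\le\epsilon Gr^{l-1}+G\Delta^{l-1}$. Since $\Delta^0=0$, induction gives $\Delta^l\le l\epsilon RG^l\mathbf 1$.

**Step 3: Change of the loss.** Each state has norm at most $R\Gamma$, and at layer $l$ it changes by at most $l\epsilon R\Gamma$. A score therefore changes by at most $2L\epsilon R^2\Gamma^2$ for the first two readouts. For concatenation it changes by at most $\sum_l2l\epsilon R^2\Gamma^2\le2L^2\epsilon R^2\Gamma^2$. In all cases the loss changes by at most $4BK\epsilon$.

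**Step 4: Covering.** The admissible weights lie in the unit ball of a normed space of dimension at most $2d^2$. By comparing volumes, a maximal $\epsilon$-separated subset of them has at most $(1+2/\epsilon)^{2d^2}$ elements. Take $\epsilon=\eta/(4BK)$. ∎

## B Proof of Lemma 2

**Lemma B.1 ([14]).** *Let $X$ and $Y$ be the sums of $k$ vectors drawn uniformly from a finite list, without and with replacement respectively. Then $\mathbb E\Psi(X)\le\mathbb E\Psi(Y)$ for every convex $\Psi$.*

Let $Z_k$ be the supremum over $\mathcal F$ of the absolute difference between the expected loss and its average on $k$ i.i.d. examples. Symmetrization and Dudley's entropy integral [16] give
$$\mathbb EZ_k\le\frac c{\sqrt k}\int_0^B\sqrt{p\log(aB/\eta)}\,d\eta\le cB\sqrt{\frac{p\log a}{k}}=:E_k.$$
One example changes $Z_k$ by at most $2B/k$. The bounded differences inequality therefore gives, for $\lambda>0$,
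$$\mathbb Ee^{\lambda Z_k}\le\exp\big(\lambda E_k+\lambda^2B^2/(2k)\big).\tag{3}$$
Thus $Z_k\le E_k+B\sqrt{2\log(1/\delta)/k}$ with probability at least $1-\delta$, which proves the inductive claim.

For the transductive claim, take the uniform distribution on $S$. The quantity $e^{\lambda Z_k}$ is a convex function of the vector that counts how often each entry of $S$ is drawn. By Lemma B.1, (3) also holds without replacement. Apply it with $k=m$ and $k=m'$ to compare the training and test averages with the average over $S$. A union bound and the triangle inequality finish the proof. ∎

## C Proof of Proposition 2

We use two published results.

**Lemma C.1 ([15, Theorem 2]).** *Given $q\ge k$ polynomials of degree at most $\Delta$ on $\mathbb R^k$, the set where none vanishes has at most $2(4e\Delta q/k)^k$ connected components.*

**Lemma C.2 ([16, Theorem 2.6.7]).** *A $[-B,B]$-valued class of pseudo-dimension at most $p$, where $p\ge1$, has $L_2(\rho)$ covering numbers at most $(cB/\eta)^{2p}$ for all $\rho$ and $0<\eta\le B$.*

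By Lemmas C.2 and 2, it suffices to show that $\ell\circ\mathcal F$ has pseudo-dimension $O(p_L)$. The argument has two parts.

- Diagonalization confines the high degree to $2d$ real variables (Steps 1 and 2).
- A Chebyshev substitution replicates every sign pattern, so that the count in Lemma C.1 can be divided by the number of copies (Step 3).

**Step 1: Unrolling.** Write $\phi(t)=\lambda t$ and $W=\lambda W_1$. Then
$$h_v^l=W^l\zeta_v^l,\qquad\text{where }\zeta_v^l=\sum_w[(I+\tilde A)^l]_{vw}x_w\tag{4}$$
does not depend on $W$. For the final-layer readout, $yg_f$ is linear in $(W^L)^\top W^L$. It lies in a function space of dimension at most $d^2$, and a monotone loss does not increase the pseudo-dimension. This settles that case.

**Step 2: Diagonalizing.** For the other readouts, suppose that $N$ examples are pseudo-shattered, and fix $2^N$ witness matrices. Since $\ell$ is monotone and the witnesses are finitely many, there are thresholds $\theta_j$ such that the numbers $y_jg_f(z_j,z_j')-\theta_j$ realize all $2^N$ strict sign patterns.

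Strict signs survive small perturbations, so we may assume that every witness is diagonalizable over $\mathbb C$. Then $W^l=\operatorname{Re}(E\Lambda^lF)$, with $\Lambda$ diagonal and $F=E^{-1}$. Now let $E$, $F$ and $\Lambda$ vary independently. Our $N$ numbers become real polynomials. They have degree at most 4 in the $k_1=4d^2$ real coordinates of $(E,F)$, and degree at most $2L$ in the $2d$ real coordinates of $\Lambda$. Rescale the first group of variables so that all witnesses lie in $(-1,1)^{k_1}$. Put $k=k_1+2d$.

**Step 3: Replicating.** Replace each variable of the first group by $\mathsf T_L(t_j)$, where $\mathsf T_L$ is the Chebyshev polynomial of degree $L$. Adjoin the $k_1$ polynomials $1-\mathsf T_L(t_j)^2$. All degrees are now at most $6L$.

The zeros of $1-\mathsf T_L^2$ cut $(-1,1)$ into $L$ open intervals, and $\mathsf T_L$ maps each onto $(-1,1)$. Every sign pattern therefore occurs over each of $L^{k_1}$ boxes, and the adjoined polynomials vanish on the walls of these boxes. This gives at least $2^NL^{k_1}$ connected components. If $N\ge30k$, Lemma C.1 yields
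$$2^NL^{k_1}\le2(48eLN/k)^k.$$
Taking logarithms,
$$N\le2d\log_2L+1+k\log_2(48eN/k)\le2d\log_2L+N/2.$$
Since $k\le6d^2$, in every case $N\le180d^2+4d\log_2L$. ∎

## D Proof of Lemma 3

This is the standard reduction from shattering. Keep $N'=\min\{N,n\}$ of the triples and sample uniformly among them. For each $\sigma\in\{\pm1\}^{N'}$, some $f_\sigma\in\mathcal F$ has loss $-By\sigma_k$ at $(z_k,y)$.

**(i)** Use independent uniform labels, so that every $f_\sigma$ has expected loss zero. Let $X_k$ be the sum of the labels observed at $z_k$ in $n$ draws, and put $v=n/N'\ge1$. Then $\mathbb EX_k^2=v$ and $\mathbb EX_k^4\le3v^2+v\le4v^2$. Hölder's inequality gives
$$\mathbb E|X_k|\ge(\mathbb EX_k^2)^{3/2}(\mathbb EX_k^4)^{-1/2}\ge\sqrt v/2.$$
The expected inductive supremum is at least $(B/n)\sum_k\mathbb E|X_k|\ge(B/2)\sqrt{N'/n}$.

In the transductive case, draw $S$ i.i.d. from the same distribution and restrict the supremum to the $f_\sigma$. By Jensen's inequality, replacing the average over the larger part by its mean, zero, can only decrease the expected supremum. The smaller part then gives the same estimate. Some fixed $S$ attains at least this average.

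**(ii)** We use Assouad's argument. Put $\epsilon=\frac13\sqrt{N'/m}$, draw $\sigma$ uniformly, and give $z_k$ the label $\sigma_k$ with probability $(1+\epsilon)/2$. With $r_k=\operatorname{clip}(C_\ell g_{\hat f}(z_k)/B)$, the excess risk is $(B\epsilon/N')\sum_k(1-\sigma_kr_k)$.

The sample laws for two sign vectors differing only at $k$ have Kullback–Leibler divergence
$$\frac m{N'}\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3m\epsilon^2}{N'}=\frac13.$$
By Pinsker's inequality their total variation distance is below $1/2$. Hence $\mathbb E\sigma_kr_k\le1/2$, and the average excess risk is at least $B\epsilon/2$. ∎

## E Proof of Proposition 3

The construction has three parts.

- We build a regular graph in which one item receives messages from many pairs of twin nodes (Step 1).
- Each pair tests whether a weight equals one particular grid value (Steps 2 and 3).
- The remaining layers amplify the answer at nearly the full gain $C$ (Step 4).

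Put $Q=(I+\tilde A)/(1+\gamma)$ and $V=(1+\gamma)W_1$. Equation (2) becomes $h_v^l=\phi(V\sum_wQ_{vw}h_w^{l-1})$, with the constraint $\|V\|_2\le C$. Set
$$r=\min\Big\{L-1,\Big\lfloor\frac{\log K}{14\log D}\Big\rfloor\Big\}\ge1,\qquad q=D/2,\qquad J=\lfloor r\log_2(q-1)\rfloor\ge1.$$

**Step 1: The graph.** Take a rooted tree whose internal nodes have degree $q$ and whose leaves all have depth $r$. It has at least $(q-1)^r\ge2^J$ leaves and at most $2q^r$ nodes. Glue $q$ copies along corresponding leaves, obtaining a $q$-regular bipartite graph. Replace each node by two twins and each edge by a complete $2\times2$ bipartite graph.

The resulting graph $H$ is $D$-regular and bipartite, with at most $4q^{r+1}\le D^{r+1}$ nodes. Choose a copy $i$ of the root, and declare its side to be the items. Mark $2^J$ pairs of twin leaves, indexed by $a\in[2^J]$.

On $H$, the matrix $Q$ is symmetric and stochastic, and its entries on the diagonal and on edges are at least $1/(2D)$. By Cauchy–Schwarz, $(Q^{2j})_{ii}=\sum_v(Q^j)_{iv}^2\ge D^{-r-1}$ for all $j\ge0$. Write $L-1=2j+r'$ with $r'\in\{r,r+1\}$. Every leaf $v$ is at distance $r$ from $i$, so
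$$(Q^{L-1})_{iv}\ge(Q^{2j})_{ii}(Q^{r'})_{iv}\ge(2D^2)^{-r-1}\ge D^{-5r}.\tag{5}$$
By symmetry, this entry has the same value $\pi_a$ for both twins of pair $a$.

**Step 2: The weights.** Let $d_0=\lfloor d/5\rfloor$. Use coordinates $\mathrm{adr}_j,p_k,p_k',o_k$ for $j,k\in[d_0]$, and one further coordinate $\mathrm{thr}$. Put
$$\lambda=C\Big(1-\frac1{2L}\Big),\qquad\nu=\frac C{2dL},\qquad\eta=2^{-J-1}.$$
Given target signs $\sigma_{kjt}$ with $t\in[J]$, choose $a_{kj}\in[2^J]$ such that $s_t(a_{kj})=\sigma_{kjt}$ for all $t$. Set $M_{kj}=a_{kj}\eta/(1+\gamma)$, and define
$$(Vh)_{p_k}=-(Vh)_{p_k'}=\nu\Big(\sum_jM_{kj}h_{\mathrm{adr}_j}-h_{\mathrm{thr}}\Big),\qquad(Vh)_{o_k}=\lambda h_{o_k}+\nu(h_{p_k}+h_{p_k'}).$$
All other rows vanish. Thus $V$ is $\lambda$ times a coordinate projection plus $\nu$ times a matrix with entries in $[-1,1]$. Consequently $\|V\|_2\le\lambda+\nu d=C$.

**Step 3: The features.** Consider a copy of $H$ with features $x_v=\frac R2(\mathbf 1_{\mathrm{adr}_j}+\theta_v\mathbf 1_{\mathrm{thr}})$, where $\theta_v\in[0,1]$. Since $\phi(t)+\phi(-t)=(1-\alpha)|t|$,
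$$h^1_{v,p_k}+h^1_{v,p_k'}=(1-\alpha)\nu\tfrac R2\,|M_{kj}-(Q\theta)_v|.$$
The coordinate $o_k$ is zero at layer 1, and $p_k,p_k'$ are zero from layer 2 onward. All inputs to $o_k$ are nonnegative, so $\phi$ acts on them as the identity. Therefore
$$h^L_{i,o_k}=(1-\alpha)\lambda^{L-2}\nu^2\tfrac R2\sum_v(Q^{L-1})_{iv}\,|M_{kj}-(Q\theta)_v|.\tag{6}$$

For each $(j,t)$, create two such copies, with roots $i_{jt}^+,i_{jt}^-$ and vectors $\theta^+,\theta^-$. Both vectors vanish on unmarked nodes. On pair $a$, the vector $\theta^\pm$ takes the two values $(a-1)\eta$ and $(a+1)\eta$ if $s_t(a)=\pm1$. Otherwise it equals $a\eta$ on both twins.

Twins have the same neighbours, and their values always sum to $2a\eta$. Hence $Q\theta^+$ and $Q\theta^-$ agree on unmarked nodes. On a marked node, $(Q\theta^\pm)_v=\theta_v^\pm/(1+\gamma)$. The sums in (6) for the two copies therefore differ by
$$\frac\eta{1+\gamma}\sum_a\pi_as_t(a)\big(|a_{kj}-a+1|+|a_{kj}-a-1|-2|a_{kj}-a|\big)=\frac{2\eta\,\pi_{a_{kj}}}{1+\gamma}\,\sigma_{kjt},$$
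because the bracket equals 2 at $a=a_{kj}$ and vanishes at every other integer.

Finally, for each $k$, create a copy of $H$ with all features equal to $R\mathbf 1_{o_k}$, and choose a user $u_k$ in it. Then $h_{u_k}^L=R\lambda^L\mathbf 1_{o_k}$. Neither the graph nor the features depend on $\sigma$.

**Step 4: The margin.** We use (5) together with $(1-\frac1{2L})^L\ge\frac12$, $\eta\ge\frac1{2D^r}$ and $1+\gamma\le2D$. They give
$$\sigma_{kjt}\,g_f(u_k,i_{jt}^+,i_{jt}^-)=\frac{(1-\alpha)R^2\lambda^{2L-2}\nu^2\eta\,\pi_{a_{kj}}}{1+\gamma}\ge\frac B{C_\ell}\cdot\frac{(1-\alpha)K}{64d^2L^4D^{7r}}.$$
Both $D^{7r}$ and $64d^2L^4/(1-\alpha)$ are at most $\sqrt K$, so the margin is at least $B/C_\ell$.

We have shattered $d_0^2J$ triples. Since $q-1\ge D^{1/3}$,
$$J\ge\tfrac r6\log_2D\ge c\min\{L\log D,\ \log K\}.\qquad∎$$

## F Proof of Proposition 4

On a perfect matching, give the two ends of each edge the same feature. With $V=2W_1$ and $U=W_2$, their common state evolves under
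$$\Phi(h)=\phi\big(Vh+U(h\odot h)\big).$$
Each user or item specified on a matching below has its own edge.

### F.1 A Decoder of Constant Size

Let $T:\mathbb R\to\mathbb R$ be continuous. Let $I_+,I_-$ be disjoint compact intervals of total length at most 3, with $T(I_\pm)\supseteq I_+\cup I_-$. Let $\Omega$ be the set of points whose forward orbit stays in $I_+\cup I_-$. The *itinerary* of $\xi\in\Omega$ is defined by $T^t(\xi)\in I_{\sigma_t(\xi)}$ for $t\ge0$.

**Lemma F.1.** *Every sign sequence is an itinerary. Moreover, for each $t_0\ge1$, some interval in $I_+\cup I_-$ of length at most $3\cdot2^{-t_0}$ contains points of $\Omega$ with every possible tail $(\sigma_t)_{t\ge t_0}$.*

*Proof.* If the continuous image of a compact interval contains another compact interval, then some compact subinterval maps exactly onto the latter [18]. Apply this backwards along a word $\omega=(\omega_0,\dots,\omega_{t_0-1})$. We obtain an interval $I_\omega$ with $T^t(I_\omega)\subseteq I_{\omega_t}$ for $t<t_0$, and with equality at $t=t_0-1$.

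Every finite word thus occurs, and compactness gives every infinite sequence. Since $T^{t_0}(I_\omega)\supseteq I_+\cup I_-$, every tail occurs in each $I_\omega$. These $2^{t_0}$ intervals are disjoint, so one has the required length. ∎

**Lemma F.2.** *Let $\phi\not\equiv0$ satisfy Assumption 2. There are $T,I_\pm$ as above, square matrices $V,U$, a coordinate $p$, vectors $x^{\rm usr},x^{\rm ref},x(0),x(1),\dots$, and constants $b_0,\mu>0$, all depending only on $\phi$, with the following properties.*

1. *Column $p$ of $U$ is zero, and $U=0$ if $\phi$ is non-linear.*
2. *The vectors $x^{\rm usr}$ and $x^{\rm ref}$ are fixed points of $\Phi$.*
3. *For $\xi\in\Omega$ and $t\ge0$, the states $h^l=\Phi^l(x(t)+\xi\mathbf 1_p)$ satisfy $\|h^l\|_\infty\le b_0$ for all $l\ge0$, and*
$$\sigma_t(\xi)\,\langle x^{\rm usr},h^l-x^{\rm ref}\rangle\ge\mu\qquad\text{for all }l\ge t+2.$$

*Proof.* **(Case 1) Non-linear activation.** A Lipschitz polynomial vanishing at zero is linear, so $\phi$ is not a polynomial. By [17], finite sums $\sum_rc_r\phi(a_rx+\beta_r)$ are uniformly dense in the continuous functions on any compact interval.

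Choose $a$ with $c_0=\phi(a)\ne0$, and choose $a'$ with $\phi(a')=c_0/2$. Choose $\epsilon\in(0,0.1]$ with $C_\phi|a|\epsilon\le|c_0|/4$. Let $I_-=[0,0.1]$ and $I_+=[0.9,1]$. Fix two finite sums $T$ and $\psi$ such that

- $T(0),T(0.9)<0$ and $T(0.1),T(1)>1$;
- $|\psi|\le\epsilon$ on $[-1,1.3]$ and $|\psi-1|\le\epsilon$ on $[1.6,5]$.

Then $T(I_\pm)\supseteq[0,1]$. Consider the recursion
$$w_{l+1}=T(w_l),\quad\tau_{l+1}=T(\tau_l),\quad y_{l+1}=\psi(2y_l+w_l+\tau_l),\quad o_{l+1}=\phi(ay_l).\tag{7}$$
Start from $w_0=\xi$ and $y_0=0$, with $\tau_0\in\Omega$ having itinerary $+$ at time $t$ and $-$ at all other times.

Suppose that $|y_l|\le\epsilon$. The argument of $\psi$ lies in $[1.6,2.2]$ if both $w_l$ and $\tau_l$ belong to $I_+$, and in $[-0.2,1.3]$ otherwise. If instead $|y_l-1|\le\epsilon$, the argument lies in $[1.8,4.2]$. So for all $l\ge t+1$, the value $y_l$ is within $\epsilon$ of 1 if $\sigma_t(\xi)=+1$, and within $\epsilon$ of 0 otherwise. It follows that
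$$\sigma_t(\xi)\,c_0(o_l-c_0/2)\ge c_0^2/4\qquad(l\ge t+2).$$

It remains to realize (7) without biases. Use the following coordinates.

- Three coordinates $e,s,s'$ receive only a self-weight $a/c_0$. Each preserves both of the values $0$ and $c_0$.
- Two input coordinates $p,p'$ have zero rows, so they vanish after layer 0.
- There is one coordinate for each summand of $T(w)$, $T(\tau)$ and $\psi(2y+w+\tau)$. Define $w,\tau,y$ as the corresponding linear combinations of these coordinates, adding $h_p$ to $w$ and $h_{p'}$ to $\tau$. Writing each bias $\beta_r$ as $\beta_rh_e/c_0$ makes every pre-activation linear in $h$.
- The output coordinate $o$ has pre-activation $ay+(ah_s+a'h_{s'})/c_0$.

Take
$$x(t)=c_0\mathbf 1_e+\tau_0\mathbf 1_{p'},\qquad x^{\rm usr}=c_0(\mathbf 1_s+\mathbf 1_o),\qquad x^{\rm ref}=c_0\mathbf 1_{s'}+\tfrac{c_0}2\mathbf 1_o.$$
The last two vectors are fixed points. The orbit of $x(t)+\xi\mathbf 1_p$ follows (7), has $h_s=h_{s'}=0$, and has uniformly bounded pre-activations. Property 3 holds with $\mu=c_0^2/4$.

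**(Case 2) Linear activation.** After dividing $V$ and $U$ by the slope, we may assume that $\phi$ is the identity. Let $T(w)=w^2-90$ and $I_\pm=\pm[\sqrt{80},10]$, so that $T(I_\pm)=[-10,10]$. Use six coordinates, with the simultaneous updates
$$e\leftarrow e,\qquad p\leftarrow0,\qquad w\leftarrow w^2-90e+p,\qquad\tau\leftarrow4\tau-4\tau^2,$$
$$z\leftarrow(w^2-90e+p)+(4\tau-4\tau^2),\qquad o\leftarrow o+\tfrac12(z^2-w^2-\tau^2).$$
These have the form $Vh+U(h\odot h)$. Let $x(t)$ have
$$e=1,\quad p=o=0,\quad w=\sqrt{90},\quad\tau=\sin^2(\pi2^{-t-2}),\quad z=\sqrt{90+\tau^2}.$$
Start from $x(t)+\xi\mathbf 1_p$. At layer $j+1$, the coordinates $w,\tau,z$ equal $w_j=T^j(\xi)$, $\tau_j=\sin^2(\pi2^{j-t-1})$ and $w_j+\tau_j$. Also $o=0$ at layer 1.

Now $\tau_t=1$, $\tau_j=0$ for $j>t$, and $\sum_{j<t}\tau_j\le\sum_{k\ge1}\pi^24^{-k-1}=\pi^2/12$. From layer $t+2$ onward we have $o=\sum_{j\le t}w_j\tau_j$, so
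$$\sigma_t(\xi)\,o\ge\sqrt{80}-10\pi^2/12>0.7.$$
All coordinates stay bounded by 20. Take $x^{\rm usr}=\mathbf 1_o$ and $x^{\rm ref}=0$. ∎

### F.2 Proof of Part (a)

We run many decoders in parallel and store their inputs in a matrix with small entries. Implied constants depend only on $\phi$.

**Step 1: The features.** Let the decoder have width $k_0$, and put $d_0=\lfloor d/(k_0+1)\rfloor$. Use $d_0$ decoder blocks and $d_0$ address coordinates, leaving any other coordinates zero. Apply Lemma F.1 with $t_0=\lceil\log_2d\rceil$, and let $\xi_*$ be the left endpoint of the resulting interval. Define the following nodes, for $j,k\in[d_0]$ and $t_0\le t\le L$.

- User $u_k$ has $x^{\rm usr}$ in block $k$ and zeros elsewhere.
- Item $i_{jt}$ has address vector $\mathbf 1_j$ and has $x(t)+\xi_*\mathbf 1_p$ in every block.
- Item $i_0$ has zero address and has $x^{\rm ref}$ in every block.

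**Step 2: The weights.** Given signs $\sigma_{kjt}$, Lemma F.1 provides $M_{kj}\in[0,3/d]$ such that $\xi_{kj}=\xi_*+M_{kj}$ lies in $\Omega$ and $\sigma_t(\xi_{kj})=\sigma_{kjt}$.

Place copies of $V$ and $U$ on the diagonals of $2W_1$ and $W_2$. In $2W_1$, also connect address $j$ to block $k$ by the column $M_{kj}V\mathbf 1_p$. All other entries vanish. The added block has spectral norm $\|M\|_2\|V\mathbf 1_p\|_2\le3\|V\|_2$, so both weight matrices have norm $O(1)$.

The addresses vanish after layer 0. By Property 1, from layer 1 onward block $k$ of $i_{jt}$ follows the decoder orbit with input $\xi_{kj}$. The states of $u_k$ and $i_0$ are constant. Thus all coordinates are $O(1)$, and all features have norm $O(\sqrt d)$.

**Step 3: The margin.** Put $\delta_l=\sigma_{kjt}\langle h_{u_k}^l,h_{i_{jt}}^l-h_{i_0}^l\rangle$. There is a constant $b_1$ with $|\delta_l|\le b_1$ for all $l$, and $\delta_l\ge\mu$ for $l\ge t+2$. Since the user's state is constant, the signed margins for the three readouts are
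$$\delta_L,\qquad\frac1{L+1}\sum_{l=0}^L\delta_l,\qquad\sum_{l=0}^L\delta_l.$$
All three are at least $\mu/2$ when $t+2\le\mu L/(2(\mu+b_1))$. If $L\ge\kappa\log d$ with $\kappa$ large, at least a constant multiple of $L$ values $t\ge t_0$ qualify. Enlarging $\kappa$, we obtain $d^2L/\kappa$ triples $(u_k,i_{jt},i_0)$ shattered with margin $1/\kappa$. ∎

### F.3 Proof of Part (b)

Absorb the slope of $\phi$ into $W_1$. We compare every item with a reference item whose component has zero features, so it suffices to prescribe scores.

Let $d_0=\lfloor d/2\rfloor$. On a matching, set $V\mathbf 1_k=\mathbf 1_k$ and $V\mathbf 1_{d_0+j}=\sum_k\sigma_{kj}\mathbf 1_k$ for $j,k\in[d_0]$. A user with feature $\mathbf 1_k$ and an item with feature $\mathbf 1_{d_0+j}$ have score $\sigma_{kj}$, $\sigma_{kj}L/(L+1)$ or $\sigma_{kj}L$, according to the readout. This shatters $d_0^2$ triples with margin $1/2$.

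For the term $d\log L$, place each user and item at the end of its own path of $L+1$ nodes, with any of the usual filters. In (4), the map from the path's features to $(\zeta_v^0,\dots,\zeta_v^L)$ is triangular with nonzero diagonal. This sequence can therefore be prescribed freely. Let $J=\lfloor\log_2(L+1)\rfloor$. For each $t\in[J]$, interpolation gives coefficients with $\sum_{l=0}^Lc_{tl}a^l=s_t(a)$ for all $a\in[2^J]$.

- For the average, give user $k$ the sequence $((L+1)\mathbf 1_k,0,\dots,0)$, and give item $(k,t)$ the sequence $((L+1)c_{tl}\mathbf 1_k)_l$. Take $W_1=\operatorname{diag}(a_k)$.
- For concatenation, use the sequences $(\mathbf 1_k)_l$ and $(c_{tl}\mathbf 1_k)_l$. Take $W_1=\operatorname{diag}(\sqrt{a_k})$.

In both cases the score is $s_t(a_k)$. Varying $a_k\in[2^J]$ for $k\in[d]$ shatters $dJ$ triples. The larger of the two constructions has size at least $c\,p_L$. ∎

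## G Proof of Proposition 5

For the upper bound, let $\epsilon$ in Appendix A be the maximum over all layers. Steps 1–3 are unchanged, and the dimension in Step 4 becomes $2Ld^2$.

For the lower bound, let $L_0=\lfloor L/2\rfloor$. The last $L-L_0$ layers run the decoder blocks of Appendix F.2, without the address connections. The first $L_0$ layers select their inputs from matrices $M^1,\dots,M^{L_0-1}$ with entries in $[0,3/d]\subseteq[0,1]$. Put $M^0=0$.

**Step 1: Selecting a matrix.** Add four new variables $\chi,\rho,q,\zeta$ to each block $k$. In the transition from layer $l$ to layer $l+1$, where $0\le l<L_0$, copy the address and decoder variables unchanged and update
$$\chi\leftarrow\chi,\qquad\rho\leftarrow\min\{2\rho,2\chi\},\qquad q\leftarrow2|\rho-\chi|,\qquad\zeta\leftarrow\zeta+\Big(\sum_jM^l_{kj}\,\mathrm{adr}_j-q\Big)_+.$$
For $1\le s<L_0$, item $i_{jst}$ starts with the features of $i_{jt}$ and with $(\chi,\rho,q,\zeta)=(1,2^{1-s},1,0)$ in each block. Then $q=0$ at layer $s$, and $q\ge1$ at every other layer up to $L_0$. So $\zeta=M^s_{kj}$ at layer $L_0$. For the users and $i_0$, the new variables start at zero and remain zero. The next layer reads $h_p+\zeta$ in place of $h_p$, so block $k$ of $i_{jst}$ decodes $\xi_*+M^s_{kj}$.

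**Step 2: Realizing the updates.** We have
$$x=\frac{\phi(x)-\phi(-x)}{1+\alpha},\qquad|x|=\frac{\phi(x)+\phi(-x)}{1-\alpha}.$$
Hence each update, including copying, is a linear combination of $O(1)$ terms of the form $\phi(\text{linear form})$. Use one coordinate per term, and absorb the linear combinations into the next layer's weights. This multiplies the width by a constant, so we reduce $d_0$ by that factor. Each weight matrix is a block-diagonal matrix with bounded blocks, plus $O(1)$ blocks that are bounded multiples of $M^l$. Its spectral norm is $O(1)$, as are all hidden coordinates.

**Step 3: Counting.** The entries $M^s_{kj}$ can be chosen independently. By Appendix F.2, each prescribes the labels of a constant multiple of $L$ triples $(u_k,i_{jst},i_0)$, with constant margin. There are $d_0^2(L_0-1)$ entries, which gives at least $d^2L^2/\kappa$ shattered triples for large enough $\kappa$. ∎
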